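# THE CONVERGENCE OF A GROWTH TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

The growth transformation $T$ of Baum and Eagon is the map iterated in the Baum–Welch algorithm. It is shown here that, for every polynomial with positive coefficients, every orbit of $T$ with a positive initial point converges, has finite length, and has a limit satisfying the first order conditions for a maximum. No homogeneity or nondegeneracy is assumed. In particular the result covers rows whose weight tends to zero, such as the parameters of a hidden state which falls out of use. It follows from an asymptotic description of all the coordinates of the orbit.

## 1. Notation.

Let the variables $x_j$ be divided into rows, and let $D$ be the set on which all $x_j>0$ and each row has sum 1. Let $P=\sum_a e_ax^a$ be a polynomial with positive coefficients in which every variable occurs. For $j$ in row $i$,

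$$T(x)_j=\frac{x_j\,\partial P/\partial x_j}{w_i},\qquad w_i=\sum_{k\in \text{row } i}x_k\,\partial P/\partial x_k .\tag{1.1}$$

We call $w_i$ the weight of the row, and write $x(t)=T^tx(0)$.

A Hardy field is a field of germs of real functions at $\tau=+\infty$ which is closed under differentiation. Its elements are eventually monotone. Fix a Hardy field $K$ which is maximal among those containing $\mathbf R$ and differentially algebraic over it. We use three known facts.

(K1) $K$ is real closed and is closed under exponentiation and integration.

(K2) Every element of $K$ tending to $+\infty$ exceeds some iterated logarithm of $\tau$ (Rosenlicht [13]).

(K3) Let $E$ be an ordered differential field extension of $K$, of finite transcendence degree and with constant field $\mathbf R$. Suppose every element larger than $\mathbf R$ has positive derivative. Then $E=K$.

The last is a deep result of Aschenbrenner, van den Dries and van der Hoeven. By [2], $K$ is Liouville closed, $\omega$-free and newtonian, so [1, Theorem 16.0.3] applies.

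A real sequence is *tame* if, for every $N$, it equals $f(t)+O(t^{-N})$ for some polynomially bounded $f\in K$. Let $\mathscr E$ be the space of sums of a tame sequence and a finite sum $\sum_{d\ge2}Q_d(t)d^t$, with $d$ an integer and $Q_d$ a polynomial. If $f\in\mathscr E$, then $f$ and $f/\log t$ have limits in $[-\infty,\infty]$.

**THEOREM 1.** *For every $x(0)\in D$ and every $j$, the sequence $\log x_j(t)$ belongs to $\mathscr E$. Moreover $\sum_t|x(t+1)-x(t)|<\infty$. At the limit point, $\partial P/\partial x_j\le w_i$ for $j$ in row $i$, with equality if $x_j>0$.*

The growth of $P$ along orbits is due to Baum, Eagon and Sell [3], [5], and Wu [15] studied limit points for the EM algorithm in general. Convergence is classical for a quadratic form in one row [10], [11], and for a product of linear forms in one row [6]. Passman [12] showed that for row homogeneous $P$ the Jacobian of $T$ is symmetric in a natural inner product, and Lemma 4 below plays the part of that symmetry. In his setting each $w_i$ is a constant multiple of $P$, so no weight tends to zero. Such situations are open to the Łojasiewicz method in square root coordinates, as used for a related algorithm in [14].

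When $w_i\to0$, however, the row can move with almost no effect on $P$. Its convergence is then a nonoscillation statement about the other rows (see §7). For continuous gradient trajectories, limiting secants were obtained in [9], and proofs of nonoscillation have recently appeared in [16], [17]. Those results concern flows and are not used here.

In an ordered field we write $f\preceq g$ if $|f|\le C|g|$ for a real $C$, and we define $\prec,\asymp,\sim$ accordingly. Put $b^\dagger=b'/b$. A bounded element of $K$ has integrable derivative, and an integrable element is $\prec$ every nonintegrable one. Hence $f\preceq\tau^A$ implies $f'\preceq\tau^{A-1}$. Call $b$ *moderate* if $\tau^{-A}\le b\le\tau^A$ for some $A$. Then $b^\dagger\preceq1/\tau$. The letters $C,\kappa$ denote positive real constants which may change from line to line.

By Taylor's formula, tame sequences form a ring closed under shifts. If a tame sequence exceeds some $t^{-A}$ infinitely often, then it is moderate, and its reciprocal and logarithm are tame.

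**LEMMA 2.** *If $d\ge0$ is an integer and $y(t+1)-dy(t)\in\mathscr E$, then $y\in\mathscr E$.*

*Proof.* The case $d=0$ is clear, and exponential polynomials are treated as usual. Let the right side be $f+O(t^{-N})$ with $f\in K$, $f\preceq\tau^A$. Subtract $\int f$ from $y$ if $d=1$, and subtract $f/(1-d)$ if $d\ge2$. This lowers $A$ by 1. After finitely many steps the right side is $O(t^{-N})$, and summation from infinity gives a solution which is $O(t^{1-N})$. What remains is a multiple of $d^t$, independent of $N$ if $d\ge 2$. ∎

For a positive vector $p=(p_a)$, indexed by monomials, put $N_j(p)=\sum_aa_jp_a$. If $p_a=e_ax^a$, then $T(x)_j$ is $N_j$ divided by the sum of the $N_k$ over its row. We shall also allow *free* variables, which belong to no row. Put $X_j=N_j$ for these, put $X_j=N_j/\sum_{k\in\text{row}}N_k$ for the others, and let

$$M_a(p)=\prod_jX_j(p)^{a_j}.$$

This is homogeneous of degree $d_a=\sum_{j\text{ free}}a_j$. Every variable is still assumed to occur in some $a$.

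**THEOREM 3.** *Let $p(t)$ be a polynomially bounded sequence of positive vectors. Suppose that for each $a$ either $p_a(t+1)=e_a(t)M_a(p(t))$ with $e_a$ tame and moderate, or $p_a(t)=O(t^{-N})$ for all $N$. Then $p$ is tame.*

This is proved in §§2–5, and Theorem 1 is deduced in §6.

## 2. Frames.

Set $e_a=0$ for indices of the second kind, and let $u=\sqrt p$ coordinatewise. Let $V$ be the set of positive $b\in K$ such that $|u-c|=O(b)$ for some vector $c$ over $K$. Such a $c$ is a *center* for $b$. Suppose Theorem 3 fails. Then $\tau^{-N}\notin V$ for some $N$. Replace each nonzero $e_a$ by an element of $K$, with relative error of sufficiently high order. For polynomially bounded $f\in K$, let $f^+\in K$ approximate $f(\tau+1)$ to sufficiently high order.

A *frame* consists of a moderate scale $b\in K$ and a vector $c$ over $K$ whose coordinates are zero or moderate. Dividing $u$ by $b$ replaces $e_a$ by $e_ab^{2d_a}/(b^+)^2$, so we describe only the case $b=1$.

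Let $k_a=((c_a^+)^2-c_a^2)/c_a^+$, with $k_a=c_a^+=0$ if $c_a=0$. Thus $k_a\preceq c_a/\tau$. For real $\tau$ and $u=c+\xi>0$ define

$$\tilde u_a=(e_aM_a(u^2))^{1/2},\qquad \hat u_a=(\tilde u_a^2-k_a\tilde u_a)^{1/2},\qquad \hat\xi=\hat u-c,\qquad s=\hat\xi-\xi,$$

$$L(\tau,\xi)=\sum_a(\tilde u_a^2-2k_a\tilde u_a)-\sum_{j\text{ free}}N_j(u^2),\qquad H=\partial L/\partial\tau .$$

All of these are semialgebraic over $K$. A *radius* $r$ is required to satisfy $100r\le c_a$ whenever $c_a\neq0$, and to be at least $\tau^{-N-1}$ in the original units. Let $B(r)$ be the set where $|\xi|,|\hat\xi|\le r$. There, with $d$ denoting the differential at fixed $\tau$,

$$\hat\xi_a=(\tilde u_a-c_a^+)(1+O(\tau^{-2})),\qquad d\hat\xi_a=\tfrac12\hat u_a(1+O(1/\tau))\,d\log M_a.\tag{2.1}$$

Indeed $\hat u_a=c_a$ when $\tilde u_a=c_a^+$, and $d\hat u_a/d\tilde u_a=(1+k_a^2/4\hat u_a^2)^{1/2}$.

Suppose we move the center by $z$ and change the scale to $b$, where either $z=0$, or $r\asymp 1$ and $z$ is bounded. By (2.1) the new displacement satisfies

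$$b\,s^{\rm new}=s-z'-b^\dagger(\hat\xi-z)+O(r/\tau^2).\tag{2.2}$$

Along the sequence put $\xi_t=u(t)-c(t)$, $\ell_t=L(t,\xi_t)$ and $\delta_t=|\xi_{t+1}-\xi_t|$. Let $I(x,y)=x\log(x/y)-x+y$, so that $I(x^2,y^2)\ge(x-y)^2$. For any radius $R\ge|\xi_{t+1}|$, (2.1) gives

$$\sum_aI\big(\hat u_a(t,\xi_t)^2,\,(c_a(t)+\xi_{t+1,a})^2\big)\le CR^2t^{-4}.\tag{2.3}$$

This is the only property of the sequence used in §§2 and 3.

**LEMMA 4.** *Let $\xi\in B(r)$, and let $z$ be a vector with $|z_a|\le C\hat u_a/\tau$. Then $dL-4\langle z,d\hat\xi\rangle$ is a linear combination of the $d\xi_a$ and $d\hat\xi_a$ with coefficients $O(|s-z|+|z|/\tau)$. In particular $|dL|\le C|s|(|d\xi|+|d\hat\xi|)$.*

*Proof.* We have $\sum_au_a^2\,d\log M_a=\sum_jN_j\,d\log X_j=\sum_{j\text{ free}}dN_j$. Therefore

$$dL=\sum_a(\hat u_a^2-u_a^2)\,d\log M_a .$$

By (2.1), the coefficient of $d\log M_a$ in $dL-4\langle z,d\hat\xi\rangle$ is

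$$(s_a-z_a)(\hat u_a+u_a)-z_as_a+O(|z_a|\hat u_a/\tau).$$

This is $O(|s-z|+|z|/\tau)\max(u_a,\hat u_a)$. Since $N_j\ge u_a^2$ when $a_j>0$, the form $u_a\,d\log M_a$ is a bounded combination of the $d\xi_k$. The form $\hat u_a\,d\log M_a$ is a bounded multiple of $d\hat\xi_a$. ∎

The next lemma is the alternating maximization argument of [6], written in a moving frame.

**LEMMA 5.** *If $\xi_{t+1}\in B(R)$ at time $t$, then*

$$L(t,\xi_{t+1})\ge\ell_t+\kappa|s(t,\xi_{t+1})|^2-CR^2t^{-4}.$$

*Proof.* Put $\pi=\hat u(t,\xi_t)^2$ and $q=(c(t)+\xi_{t+1})^2$. As a function of $\log M_a$, the term $\tilde u_a^2-2k_a\tilde u_a$ has derivative $\hat u_a^2$. By (2.1), it exceeds its tangent by at least $\kappa$ times the square of the change in $\hat u_a$. Hence

$$L(t,\xi_{t+1})-\ell_t\ge\kappa|\hat\xi(t,\xi_{t+1})-\hat\xi(t,\xi_t)|^2+S(X(q))-S(X(p(t))),$$

where $S(x)=\sum_jN_j(\pi)\log x_j-\sum_{j\text{ free}}x_j$. Maximizing $S$ subject to the row constraints and using the log sum inequality, we find

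$$\sup S-S(X(q))\le\sum_jI(N_j(\pi),N_j(q))\le C\sum_aI(\pi_a,q_a).$$

Now apply (2.3). ∎

## 3. Levels.

We work in one of two settings.

In the *constant setting*, $r$ is a real number, $F=K$, and *small* means integrable.

In the *generic setting*, $F$ is the real closure of $K(r)$, where $r$ lies between moderate elements of $K$ but is not $\asymp$ to any element of $K$. Each nonzero $f\in F$ then satisfies $f\sim Ar^q$ with $A\in K$ and $q\in\mathbf Q$. A *range* is an interval $[a_-,a_+]$ containing $r$, with moderate endpoints in $K$. By quantifier elimination, a first order statement true in $F$ holds for all large $\tau$ and all real $r$ in some range. We may shrink the range finitely many times.

Let $\partial$ be the derivative in $\tau$ at fixed $r$, and in the generic setting let $\vartheta=r\,\partial/\partial r$. If $f$ is bounded then $\vartheta f\prec1$, since $\log(a_+/a_-)\to\infty$. Thus $f\sim Ar^q$ implies $\vartheta f=(q+o(1))f$.

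The small elements in the generic setting are specified in §4. In both settings they form a convex additive subgroup of $K$, include the integrable elements, and are $\preceq1/\tau$. An element of $F$ bounded by one of them is also called small. The property we need is that

$$\partial f\text{ is small for every bounded }f\in F.\tag{3.1}$$

A semialgebraic set of small elements has a small bound, since some member exceeds half its supremum.

Fix a large constant $C_0$. Let $\Gamma$ be the set of $(\xi,h,v)$ with

$$\xi\in B(r),\qquad \max(|s|,r/\tau^2)\le h\le C_0r,\qquad |v-L|\le h^2 .$$

Let $g(v)$ be the infimum of $h$ over the points with given $v$, or $\infty$ if there are none. It is continuous wherever it is less than $C_0r$.

**LEMMA 6.** *There is a small $\eta_0\ge\tau^{-2}$ in $K$ with the following property. Let $t$ be large, $|\xi_t|,|\xi_{t+1}|\le R/4$ with $R$ in the range, and $0\le\alpha\le\kappa\delta_t^2$. Then there are $h\asymp\delta_t+\eta_0R$ and a path $v(\tau)$ on $[t-1,t]$ such that $(\xi_t,h,v(\tau))\in\Gamma$ for all radii in $[R,2R]$, and*

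$$v(t-1)\ge\ell_{t-1}+\alpha,\qquad v(t)=\ell_t-\alpha,\qquad v'\ge H+\kappa h^2-C(\eta_0R)^2.$$

*Proof.* We first show that on $B(r)$, at fixed $\xi$,

$$|\hat\xi_\tau|\le\eta_0r+C|s|/\tau.\tag{3.2}$$

Take a point over $F$. If $\hat u_a\le2u_a$, then $|d\hat\xi_a|\le C|d\xi|$. So $\hat\xi_{a,\tau}=\partial\hat\xi_a-d\hat\xi_a(\partial\xi)$ is $r$ times a small element, by (3.1). Otherwise $c_a=0$ and $\hat u_a\le2|s|$, while the logarithmic derivative of $\hat u_a$ at fixed $\xi$ is $O(1/\tau)$. This proves (3.2).

Integrating backward from $\tau=t$, we see that $\xi_t$ stays in $B(R)$ and that $|s(\tau,\xi_t)|=(1+o(1))\delta_t+O(\eta_0R)$. Lemma 5 now gives

$$L(t-1,\xi_t)\ge\ell_{t-1}+3\kappa\delta_t^2-C(\eta_0R)^2 .$$

With these same constants take $v(\tau)=L(\tau,\xi_t)-\alpha-(t-\tau)\big(\kappa\delta_t^2-C(\eta_0(t)R)^2\big)$. ∎

We take $\alpha=0$ unless otherwise stated. Successive paths are then joined by upward jumps.

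At a point of $\Gamma$ over $F$ write $v=L+\sigma h^2$. The quantities $\xi/r,\hat\xi/r,h/r,\sigma$ are bounded. So Lemma 4, (3.1) and (3.2) give

$$|\partial v-H|\le(\text{small})\,rh+Ch^2/\tau,\tag{3.3}$$

$$|\vartheta v|\le Ch(|\xi|+|\hat\xi|+h)+o(rh).\tag{3.4}$$

**LEMMA 7.** *Let $v_*\in F$ satisfy $g(v_*)\ge Wr$, where $W\in K$ is positive and not small. At any large time when a path meets $v_*$, we have $h\ge Wr$ and $v'-\partial v_*\ge\kappa h^2$. Thus, at a fixed radius, a path cannot cross $v_*$ downward.*

*Proof.* The bound (3.3) is uniform on the level $v_*$, and $W$ is $\succ$ every small element. Combine this with Lemma 6. ∎

We next use Kurdyka's construction [8] of a curve of almost least gradient. For each $v$ with $g(v)<\infty$, choose semialgebraically a point of $\Gamma$ with $h\le2g(v)$. The coordinates of $(\xi/r,\hat\xi/r,h/r,\sigma)$ are piecewise smooth and monotone in $v$. Let $\psi$ be the continuous function whose derivative is the sum of the absolute values of their derivatives, and is zero where $g=\infty$. It is semialgebraic and may be taken bounded. By Lemma 4,

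$$\psi_v\ge\kappa/(rg(v)).\tag{3.5}$$

In particular $\{g\le h\}$ is a finite union of intervals of total length at most $Crh$.

For small $\eta>0$, let $\varphi$ be a bounded continuous function with $\varphi_v=\min(\psi_v,1/\eta r^2)$. It too is semialgebraic.

**LEMMA 8.** *For every sufficiently large small $\eta\in K$ there is a small $\tilde\eta$ such that, along the paths,*

$$\varphi_\tau+\varphi_vv'\ge\kappa\varphi_v(h+\eta r)^2-\tilde\eta,\qquad \varphi_v\ge\frac{\kappa}{r(h+\eta r)}.\tag{3.6}$$

*Here $\kappa$ does not depend on $\eta$. Consequently, over consecutive steps with a fixed radius $R$,*

$$\sum\delta_t/R\le C+C\int\tilde\eta.\tag{3.7}$$

*In the constant setting, a bounded sequence $\xi_t$ has finite length.*

*Proof.* Put $m=-\psi_\tau/\psi_v$. For $v\in F$, the element $\partial(\psi(v))=\psi_v(\partial v-m)$ is small. By (3.3) and (3.5) there is therefore one small $\eta_1$ with

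$$|H-m|\le\eta_1rh+Ch^2/\tau\quad\text{on }\Gamma .$$

Take $\eta\ge\eta_0+\eta_1$. The semialgebraic function

$$\varphi_\tau+\varphi_vm=\partial(\varphi(v))-(\varphi_v/\psi_v)\,\partial(\psi(v))$$

has small values, and so has a small bound. Lemma 6 gives $v'-m\ge\kappa(h+\eta r)^2-C(\eta r)^2$, and $\varphi_v(\eta r)^2\le\eta$. This proves (3.6) away from the finitely many levels where $\varphi$ or $\psi$ is not smooth.

To integrate it, add an arbitrarily small constant to the path, chosen by Sard's theorem so that those levels are crossed transversally. Upward jumps do not decrease $\varphi$, and $\varphi$ is bounded. This gives (3.7). ∎

We shall also need a standard fact on pseudolimits [7]. An extension of $E$ is *immediate* if each nonzero element is $\sim$ to an element of $E$.

(P) Let $E$ be real closed. Let $f$ lie in each of a nested family of balls $\{x:x-x_i\preceq\rho_i\}$, with $x_i,\rho_i\in E$, which have no common point in $E$. Then the real closure of $E(f)$ is immediate over $E$. Every semialgebraic condition over $E$ satisfied by $f$ holds throughout one of the balls.

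## 4. Cuts.

**PROPOSITION 9.** *There is no $c$ with $|u-c|=o(a)$ for every $a\in V$.*

*Proof.* Suppose $c$ exists. Let $r$ realize the cut between $V$ and the other positive elements of $K$. Replace $c_a$ by zero when $|c_a|\notin V$. The remaining coordinates are positive and $\succ r$. For $a\notin V$, the ratio $|u-c|/a$ is unbounded.

In a frame $(b,c)$ we divide $r$ and $V$ by $b$. Call the side of the cut containing 1 *near*, and the other side *far*. Use the sign $+$ if $r>1$ and $-$ if $r<1$. Define $\eta\in K$ to be small if $\exp(\pm k\int|\eta|)$ is near for every positive integer $k$.

*Step 1. The frame.* Call the frame an *edge* if squares of near elements are near. If an edge exists, we use it.

Otherwise each frame $b$ has a near element $a$ with $a^2$ far. Call $\beta_b=|a^\dagger|$ its width. The small elements are those $\prec\beta_b$. If $\theta$ is the supremum of the real exponents for which $a^\theta$ is near, then the frame $ba^\theta$ has width $\prec\beta_b$.

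The balls $\{\mu:\mu-b^\dagger\preceq\beta_b\}$ are nested. They have no common point $\mu\in K$, since the frame $\exp\int\mu$ would have least width. They have none in $F$ either. By (P) such a point would make $F$, which has transcendence degree 1, immediate over $K$.

Work in any one frame, normalized to $b=1$, and put

$$\Delta(\mu)=\tau^{-2}+\inf\{|s-\mu\hat\xi|/r:\ \xi\in B(2r),\ |\hat\xi|=r\}.$$

We claim that $\Delta\succeq\beta$ on one of the balls, for some width $\beta$. This is clear if the set is empty. Otherwise, by (P), there is a ball on which $\Delta$ is within a factor 2 of a fixed $f\in F$, and on which approximate minimizers $\xi(\mu)$ form a smooth semialgebraic curve.

Take $\mu_1,\mu_2\in K$ in this ball, differing by its radius $\beta$. Apply Lemma 4 with $z=\mu\hat\xi$. Since $|\hat\xi|$ is constant on the curve, and its coordinates have variation $O(r)$,

$$L(\xi(\mu_1))-L(\xi(\mu_2))\preceq fr^2 .$$

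The same lemma gives $\vartheta L(\xi(\mu_i))=4\mu_ir^2+O(fr^2)$. Applying $\vartheta$ to the display gives $\beta\preceq f$, as claimed.

Now choose a frame with $b^\dagger$ in this ball and $\beta_b\prec\beta$. The inequality for $\Delta(b^\dagger)$ holds on a whole range of radii. So by (2.2), in the new frame,

$$|s|\succeq\beta r\quad\text{whenever }|\hat\xi|\asymp r.\tag{4.1}$$

*Step 2. Proof of* (3.1). We first show that no $f\in F$ realizes the cut between the small and the other positive elements of $K$. Such an $f$ would satisfy $f\sim Ar^q$ with $q\ne0$.

If there is no edge, that cut is adjacent to the $\asymp$-class of $\beta_b$. The cut of $r$ is then also adjacent to a class of $K$, and this supplies an edge.

At an edge, let $G$ be the group of $a>0$ for which $a$ and $1/a$ are near. Multiplication by $G$ preserves the cut of $r$, and hence that of $f$. If $a\in G$ is infinite, then $a^\dagger$ is small, so $a'=aa^\dagger$ is small, so $e^a\in G$. By (K2), repetition gives $e^\tau\in G$, which is false. Thus all elements of $G$ are $\asymp1$, and small means integrable. The class of $A$ is then the largest integrable class or the least nonintegrable one. Neither exists, as is seen by considering $A(\int_\tau^\infty A)^{-1/2}$ and $A/\int^\tau A$.

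Now let $f$ be bounded. If $\partial f$ is not small, then on some range it has constant sign and $|\partial f|\ge\eta$, with $\eta\in K$ positive and not small. We may take the far endpoint $a$ of the range to satisfy $|a^\dagger|\le C\eta$. Fix a real $r$, and integrate in $\tau$ over the interval during which it lies in the range. Either that interval is infinite, or the integral of $\eta$ is at least $\kappa\log(a_+/a_-)$, evaluated at its end. Since this tends to infinity, $f$ cannot be bounded.

*Step 3. Dependence on the radius.* Fix a real $\varepsilon>0$, sufficiently small in terms of the constants in Lemmas 6–8. We find a small $\eta$ as in Lemma 8 and a positive $W\in K$ such that $W\prec1$, $W$ is not small, and

$$|\vartheta v|\le\varepsilon r(g(v)+\eta r)\quad\text{whenever }g(v)\le Wr.\tag{4.2}$$

In addition, for each $k$, some range will satisfy $k|a_\pm^\dagger|\le W$.

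If there is no edge, take $\beta_b\prec W\prec\beta$. By (4.1), a point with $h\le2Wr$ has $\xi,\hat\xi,h\prec r$. Then (3.4) gives (4.2).

At an edge, every positive $W$ which is not small has the additional property. Put $m_r=-r\psi_r/\psi_v$, so that $\vartheta v=m_r+o(rg)$. We claim that $g$ takes only finitely many $\asymp$-classes on the semialgebraic set where $|m_r|\ge\varepsilon rg/2$.

If not, this set contains an interval on which $g$ is continuous and monotone, with infinite ratio between its values. For real $M>1$, choose $v_k$ in it with $g(v_k)=M^kg(v_0)$, for all $k\ge0$. By (3.5) and the boundedness of $\psi$, the standard part of $|v_{k+1}-v_k|/rg(v_{k+1})$ tends to zero. The differences $v_{k+1}-v_k$ satisfy polynomial equations of bounded degree over $K[r]$, so their exponents in $r$ are bounded. Hence by (3.4),

$$|\vartheta v_{k+1}|\le Crg(v_k)+C|v_{k+1}-v_k|<\varepsilon rg(v_{k+1})/3$$

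for large $M$ and $k$. This contradiction proves the claim.

Include the finitely many exceptional levels of $\psi$ in the set. By Step 2, each of the resulting classes of $g/r$ is either small or exceeds an element of $K$ which is not small. Take $\eta$ sufficiently far above the former, and $W\le\tau^{-1/2}$ below the latter. With (3.4) this gives (4.2).

*Step 4. Barriers.* Form $\varphi$ and $\tilde\eta$. Choose $a_\pm$ so that all the preceding inequalities hold on $[a_-/2,a_+]$ and $k|a_\pm^\dagger|\le W$, with $k$ large. Put

$$\rho(t)=16\max_{j\le t+1}|\xi_j|\quad(r>1),\qquad \rho(t)=16\sup_{j\ge t+1}|\xi_j|\quad(r<1).$$

Interpolate linearly, and use the moving radius $\bar r=\max(\rho,a_-)$. We may take $a_\pm$ monotone in the same direction as $\rho$. Then $\bar r$ is monotone, $\bar r=o(a_+)$, and $\bar r/a_-$ is unbounded. On $[t-1,t]$ we have $|\rho'|\le16\delta_t$.

The set $\{g<Wr\}$ consists of finitely many intervals, of length $O(Wr^2)$. Each endpoint $v_*$ has $g(v_*)=Wr$ and $|\vartheta v_*|\le2\varepsilon Wr^2$. We claim that for large $t$,

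$$\ell_{t-1}\ge v_*(t-1,\bar r(t-1))\quad\text{implies}\quad\ell_t\ge v_*(t,\bar r(t)).$$

Let $R$ be the maximum of $\bar r$ on $[t-1,t]$. Call the step short if $\delta_t\le R/64$. Then $\bar r\ge R/2$, so Lemma 6 gives a path in $\Gamma$ at the moving radius. Where it meets $v_*$ we have $h\ge W\bar r$ and $|\bar r'|\le Ch$. The motion of the radius contributes at most $C\varepsilon h^2$ to the derivative of $v_*$, and Lemma 7 proves the claim.

For a long step use the fixed radius $R$ and $\alpha=\kappa\delta_t^2\asymp R^2$. Changing the radius to $R$ alters $v_*$ by $o(R^2)$. So Lemma 7 proves the claim again, and shows that $\ell_t$ exceeds $v_*$ by $\kappa R^2$.

Thus $\ell_t$ eventually stays in one of the intervals into which the endpoints divide the line. So do the paths of the short steps.

*Step 5. Conclusion.* Suppose $g\ge Wr$ on that interval. Then $\delta_t\ge\kappa WR$ at every late step. Group the steps according to the least power of 2 which is at least $R$, and apply (3.7) to each group. Since $\bar r$ is monotone,

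$$\int^tW\le C|\log\bar r(t)|+C\int^t\tilde\eta+O(1).$$

The constant $C$ does not depend on the range, so this is impossible for large $k$.

Suppose instead that $g\le Wr$ on the interval. Its length is $o(r^2)$, so all late steps are short. From $\vartheta(\varphi(v))\prec1$ and (4.2) we get

$$|r\varphi_r|\le\varepsilon+\varepsilon\varphi_vr(h+\eta r).$$

While $\bar r>a_-$ we have $|\bar r'|\le Ch$, so the term $\varphi_r\bar r'$ is absorbed in (3.6). On any such time interval, therefore, $\log\bar r$ varies by at most $C+\int\eta_2$. Here $\eta_2$ is small and does not depend on the range.

If $r>1$, we may choose $a_-^\dagger\ge\eta_2$. Then $\bar r/a_-$ is bounded, a contradiction. If $r<1$, then $a_-^\dagger\le-\eta_2$. Once $\bar r/a_-$ is large it never returns to 1, so $\bar r\ge\kappa\exp(-\int\eta_2)$. But this decreasing function belongs to $V$, which makes $\bar r=o(\exp(-\int\eta_2))$. This contradiction completes the proof. ∎

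## 5. Nests.

**PROPOSITION 10.** *If $V$ has no least $\asymp$-class, then some $c$ is a center for all $b\in V$.*

*Proof.* Suppose not. We shall construct an extension forbidden by (K3).

Choose a frame whose scale lies far enough down in $V$, and normalize it to 1. We may then assume that all elements of $V$ exceed $\tau^{-1/2}$. We may also assume that for each $a$ either $c_a\succ1$, or $c_a=0$ and $u_a=O(b)$ for all $b\in V$.

From now on $b$ ranges over the elements $\le1$ of $V$, and $\lambda$ over the positive nonintegrable elements of $K$. In $K$, and so in its elementary extensions,

$$|f|\le1\quad\text{implies}\quad|f'|\le\lambda.\tag{5.1}$$

In any ordered extension of $K$ define

$$\mathfrak r=\{f:|f|\le b\text{ for all }b\},\qquad \mathfrak t=\{f:|f|\le b\lambda\text{ for all }b,\lambda\},\qquad\mathfrak m=\bigcup_bb^{-1}\mathfrak r .$$

Let $\mathfrak o$ be the ring of $f$ such that for each $b$ some $\tilde b\in V$ satisfies $|f|\tilde b\le b$. Then $\mathfrak r,\mathfrak t,\mathfrak m$ are $\mathfrak o$-modules, $1\notin\mathfrak m$, and $\tau^{-2}\in\mathfrak t$.

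*Step 1. An approximate solution.* Choose $z_b$ over $K$ with $\xi_t-z_b=o(b)$, vanishing where $c$ does. Let $\Lambda$ be the set of pairs $(\xi,s)$ with $\xi$ in $B$ of a large constant radius.

By Lemma 8, the steps in the frame $(b,c+z_b)$ are summable. So the infimum of $|s^{\rm new}|$ on $B(1)$ in that frame is an integrable element of $K$. By (2.2), $\Lambda$ has a point over $K$ with

$$|\xi-z_b|\le b,\qquad|s-z_b'-b^\dagger(\xi-z_b)|\le b\lambda\quad\text{for all }\lambda.\tag{5.2}$$

By (5.1), these conditions for $\tilde b\prec b$ imply those for $b$. Hence some elementary extension $K^*$ of the ordered differential field $K$ contains a point $(\xi^*,s^*)\in\Lambda$ satisfying all of them.

We also need an element $\mu\preceq1/\tau$ with the following property:

$$\text{for each }b\text{ there is }\tilde b\in V\text{ with }|\mu-b^\dagger|\tilde b\le b\lambda\text{ for all }\lambda.\tag{5.3}$$

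If some $b_0$ has $b^2/b_0\in V$ for all $b\le b_0$, take $\mu=b_0^\dagger$. Otherwise choose for each $b$ an element $\tilde b\prec b$ of $V$ with $\tilde b^2/b\notin V$. The ball $\{\mu:\mu-b^\dagger\preceq(\tilde b/b)^\dagger\}$ contains $b_1^\dagger$ for all $b_1\le b$ in $V$. So these balls are nested, and we may assume they have a common point in $K^*$. Any common point will do. In both cases (5.3) follows from (5.1).

*Step 2. The fields.* Go through the coordinates of $\xi^*$ in order. If one is congruent modulo $\mathfrak r$ to an element of the field constructed so far, select that element, taking zero where $c_a=0$. Otherwise adjoin it and take the real closure, using (P).

We obtain $k$ adjoined coordinates $y$ and a semialgebraic map $\Xi$ over $K$, having $y$ among its components, with $\xi^*\equiv\Xi(y)\pmod{\mathfrak r}$. Here $k\ge1$, since there is no common center.

Replace $y$ by a minimizer of $|\xi^*-\Xi(y)|$ on a closed ball where $\Xi$ is smooth. This changes $y$ by an element of $\mathfrak r^k$, so it satisfies the same semialgebraic conditions. Now $\xi^*-\Xi(y)$ is orthogonal to the columns $\Xi_i$ of the Jacobian $\Xi_y$. Let $E_1$ be the real closure of $K(y)$.

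Choose $\mu$ in $E_1$ if possible, and otherwise adjoin it. Let $y_b$ be the part of $z_b$ corresponding to $y$. By (5.1), $y'$ lies within $b\lambda$ of $y_b'+b^\dagger(y-y_b)$. So we can treat the coordinates of $y'$ modulo $\mathfrak t$ as we treated those of $\xi^*$ modulo $\mathfrak r$. We obtain a real closed immediate extension $E$ of $K$, and $Y\in E^k$ with $Y\equiv y'\pmod{\mathfrak t}$.

Finally let $E'$ be the real closure of $E(r)$, where $r\in\mathfrak r$ exceeds $E\cap\mathfrak r$. Its generators over $K$ are $y$, $r$, the adjoined $Y_j$, and possibly $\mu$. Put

$$D_i=\partial/\partial y_i+\mu\,\partial/\partial Y_i,$$

omitting the second term if $Y_i$ was not adjoined.

Suppose that $Y\notin E_1^k+\mathfrak t^k$. Let $Z$ be $\partial/\partial Y_j$ for an adjoined $Y_j$ if there is one, and $\partial/\partial\mu$ otherwise. Normalize it so that $e=ZY$ has length 1. We claim that for each $f\in E'$ there are $b,\lambda$ with

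$$|D_if|\le|f|/b,\qquad|Zf|\le|f|/(b\lambda).\tag{5.4}$$

Every nonzero element of $E'$ is $\sim Ar^q$ with $A\in K$. Apply (P) to the generators in reverse order. We find that $f$, $D_if$ and the partial derivatives of $f$ stay within a factor 2 of their values on a box. In this box $Y_j-b^\dagger y_j$ may move by $b\lambda$, an adjoined $\mu$ may move through one of its balls, and $y$ may move by some $\tilde b\in V$.

The mean value theorem gives $\partial f/\partial Y_j\preceq f/b\lambda$. By (5.3), we can shrink $\tilde b$ so that $|\mu-b^\dagger|\tilde b\le b\lambda$ throughout the box. Moving a distance $\tilde b$ in the direction $D_i$ then gives $D_if\preceq f/\tilde b$.

If no $Y_j$ was adjoined, let $\beta$ be the radius of a sufficiently small ball for $\mu$. Then $\partial f/\partial\mu\preceq f/\beta$. Also $\beta|\partial Y/\partial\mu|\notin\mathfrak t$, for otherwise evaluating $Y$ at the center of the ball would give a congruent element of $E_1^k$. This proves (5.4). Its first inequality does not need the supposition on $Y$.

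Thus $D_i\mathfrak r\subset\mathfrak m$ and $Z\mathfrak t\subset\mathfrak m$. Applying (5.4) to $\Xi-z_b$ shows that $\Xi_y$ has entries in $\mathfrak o$. For $f\in E_1$ put $f^\bullet=f_\tau+f_yY$. Since $f'=f_\tau+f_yy'$ in $K^*$,

$$|f^\bullet-f'|\le|f|\lambda\quad\text{for all }\lambda,\qquad\Xi^\bullet\equiv\Xi'\pmod{\mathfrak t}.\tag{5.5}$$

*Step 3. Symmetry.* We show that the supposition on $Y$ is false.

By (5.1), the pair $(\Xi,\Xi')$ satisfies (5.2). Subtract it from $(\xi^*,s^*)$ and use (5.3) and (5.5). We obtain vectors $\zeta,\nu$ over $K^*$ with

$$(\Xi+\zeta,\ \Xi^\bullet+\nu)\in\Lambda,\qquad\zeta\perp\Xi_i,\qquad|\zeta|\in\mathfrak r,\qquad|\nu-\mu\zeta|\in\mathfrak t.\tag{5.6}$$

Such vectors exist over $E'$ as well. Consider the infimum of $|\nu-\mu\zeta|$ subject to the first two conditions and $|\zeta|\le\rho$. This is a semialgebraic function of $\rho$ over $E$. It is at most any given $b\lambda$ for all $\rho\in V$, and hence for $\rho=r$. Take a point within $\tau^{-2}$ of this infimum, and put $\xi=\Xi+\zeta$, $s=\Xi^\bullet+\nu$. Note that $s\preceq1/\tau$.

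We evaluate $\Omega=\sum_ads_a\wedge d\xi_a$ on $(Z,D_i)$ in two ways.

First apply Lemma 4 with $z_a=s_a$ where $c_a\ne0$, and $z_a=\mu\hat\xi_a$ elsewhere. Since $\hat\xi=\xi+s$, it shows that $\langle s,d\xi\rangle$ is an exact form plus terms $\theta\,df$, where $\theta\in\mathfrak t$ and $f$ is a coordinate of $\xi$ or $s$. By (5.4), $D_if\in\mathfrak o$ and $\lambda Zf\in\mathfrak o$ for some $\lambda$. Here we use $Z\xi=Z\zeta$ and $b\ge\tau^{-1/2}$. Also $Z\theta$ and $D_i\theta/\lambda$ lie in $\mathfrak m$. Hence

$$\Omega(Z,D_i)\in\mathfrak m.\tag{5.7}$$

On the other hand, $\zeta\perp\Xi_i$ gives, up to an exact form,

$$\langle s,d\xi\rangle=\sum_i\pi_i\,dy_i+\langle\nu,d\zeta\rangle,\qquad\pi_i=\langle\Xi^\bullet+\nu,\Xi_i\rangle-\langle\zeta,\Xi_i^\bullet\rangle .$$

So $\Omega(Z,D_i)$ is the sum of $(d\nu\wedge d\zeta)(Z,D_i)$ and

$$Z\pi_i=\langle\Xi_ye,\Xi_i\rangle+Z\langle\nu-\mu\zeta,\Xi_i\rangle-\langle Z\zeta,\Xi_i^\bullet\rangle-\langle\zeta,(\Xi_i)_ye\rangle .$$

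The second and fourth terms lie in $\mathfrak m$ by (5.4) and (5.6). For the third, choose $A\in K\cap\mathfrak o$ with $A\ge|\Xi_i|\ge1$. Apply (5.1) to $\Xi_i/A$ and to $1/A$. With (5.5) this gives $\Xi_i^\bullet\preceq A^2\lambda$ for every $\lambda$. So the third term lies in $\mathfrak m$ too.

Next choose $b,\lambda$ in (5.4) for the coordinates of $\zeta$. Replacing $\nu$ by $\nu_1=\nu-b^\dagger\zeta$ does not change $d\nu\wedge d\zeta$. By (5.3), $|\nu_1|\le b\lambda_1$ for every $\lambda_1$. Apply (5.4) to $\nu_1$, obtaining some $b_2\in V$. Then

$$|Z\nu_1||D_i\zeta|+|D_i\nu_1||Z\zeta|\preceq|\zeta|/b_2\in\mathfrak m .$$

Comparison with (5.7) gives $\langle\Xi_ye,\Xi_i\rangle\in\mathfrak m$ for all $i$, and hence $|\Xi_ye|^2\in\mathfrak m$. But $|\Xi_ye|\ge|e|=1$, a contradiction.

*Step 4. Conclusion.* We may therefore take $Y\in E_1^k$. Then $f\mapsto f^\bullet$ is a derivation of $E_1$ extending that of $K$.

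Let $f\in E_1$ be infinite, or infinitesimal and nonzero. Write $f=A(1+\epsilon)$ with $A\in K$ and $\epsilon\prec1$. Since $A^\dagger$ is not integrable, (5.1) and (5.5) give $\epsilon^\bullet\prec A^\dagger$. Thus $f^\bullet/f\sim A^\dagger\ne0$. It follows that the constants of $E_1$ are the reals, and that positive infinite elements have positive derivative. As $k\ge1$, this contradicts (K3). ∎

*Proof of Theorem* 3. Suppose $V$ has a least class, represented by $b$. Take a center $c$ for $b$, and replace its coordinates $\preceq b$ by zero. By Lemma 8, $(u-c)/b$ converges. Adding $b$ times the limit to $c$, we get $|u-c|=o(a)$ for all $a\in V$. If $V$ has no least class, Proposition 10 gives a vector with the same property. Both conclusions contradict Proposition 9. ∎

## 6. Polynomials.

Theorem 3 sees only the monomials within a power of $t$ of the largest one. The next lemma allows us to apply it repeatedly.

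**LEMMA 11.** *Let the positive vectors $p(t)$ satisfy $p_a(t+1)=e^{\gamma_a(t)}M_a(p(t))$, with all $\gamma_a\in\mathscr E$. Put $S=\sum_ap_a$ and $\rho=\log S$. Then $\rho\in\mathscr E$, and $p/S$ is tame.*

*Proof.* Write $f\gg g$ if $(f-g)/\log t\to\infty$. Call a sequence *negligible* if it is $O(t^{-N})$ for all $N$. An index *leads* at time $t$ if it maximizes $p_a(t)$. With $\Phi_a=\gamma_a+d_a\rho$,

$$\Phi_a(t)-C+C\log(p_a(t)/S(t))\le\log p_a(t+1)\le\Phi_a(t)+C.\tag{6.1}$$

Let $\bar M_a$ be obtained from $M_a$ by making the free variables into one more row. It is homogeneous of degree zero, and $M_a=n^{d_a}\bar M_a$ with $n=\sum_ad_ap_a$.

A *tie* is a sequence $\sigma=(\gamma_a-\gamma_b)/(d_b-d_a)$ with $d_a\ne d_b$. It is *active* if neither $\rho\gg\sigma$ nor $\sigma\gg\rho$.

*Case 1. No tie is active.* The indices fall into classes, totally ordered by $\Phi_a\gg\Phi_b$. Within a class the degrees agree, and the $\gamma_a$ differ by $O(\log t)$. If $p_a\ge t^{-A}S$ at a large time, then by (6.1) the next leader has class at least that of $a$. So the leading class is eventually constant, and (6.1) shows that $p_a/S$ is negligible outside it.

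Let $b$ be in this class, put $d=d_b$, and let $\bar p(t+1)=p(t+1)e^{-\gamma_b(t)}n(t)^{-d}$, omitting the last factor if $d=0$. In the leading class,

$$\bar p_a(t+1)=e^{\gamma_a-\gamma_b}\bar M_a(\bar p(t)).$$

The sum of the $\bar p_a$ is moderate by (6.1). By Theorem 3, $\bar p$ is tame, and hence so is $p/S$. It follows that $\rho(t+1)-d\rho(t)\in\mathscr E$, and Lemma 2 applies.

*Case 2. Some tie is active.* Take an active tie $\sigma$ which is maximal for $\gg$. Dividing $p$ by $e^\sigma$, we may assume $\sigma=0$. Every tie which is $\gg0$ is then $\gg\rho$. Consequently, if $\gamma_a\gg\gamma_b$, then $\Phi_a\gg\Phi_b$ along the times when $\rho\ge-A\log t$, for each fixed $A$.

Call $a$ high, neutral or low according as $\gamma_a\gg0$, $\gamma_a=O(\log t)$ or $0\gg\gamma_a$.

Suppose a high index has $p_a\ge t^{-A}\max(1,S)$ at a sufficiently large time. By (6.1), the next leader is high and $\rho(t+1)>0$. This repeats and gives $\rho\gg0$, which is false. So $p_a/\max(1,S)$ is negligible for high $a$.

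Fix $A>0$ such that $\rho\le A\log t$ infinitely often. At such a time, the low coordinates of $p(t+1)$ are negligible. If instead $\rho>A\log t$ and the leader is neutral, they are negligible relative to $S(t+1)$. By induction, the leader is neutral at all late times when $\rho\ge0$, and $p_a/\max(1,S)$ is negligible for low $a$ as well.

We next show that $p$ is polynomially bounded. Let $B>A$ be large, and consider late times with $\rho\ge B\log t$. Suppose a neutral index of degree at least 2 has $p_a\ge t^{-10}S$. Then $\rho(t+1)\ge\frac32\rho(t)$, and the next leader again has degree at least 2. This too would give $\rho\gg0$. Neutral coordinates of degree zero are bounded by a fixed power of $t$. So at these times the neutral indices of degree 1 carry all but $O(t^{-10})$ of $S$.

Put $\bar p(t+1)=p(t+1)/n(t)$. Consider the system $\bar M$ with center zero, with coefficients approximating $e^{\gamma_a}$ for those indices, and with coefficient zero for the others. While $\rho\ge B\log t$,

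$$\ell_t=\frac{S(t+1)}{S(t)}\,(1+O(t^{-10})),$$

and (6.1) applied to the leader gives $\ell_{t-1}\le C\ell_t$.

Suppose $p$ is not polynomially bounded. Choose $B_1$ large compared with $B$, and $B_2>B_1+3$. There are arbitrarily late time intervals in which $\rho$ crosses $B_2\log t$ upward and then crosses $B_1\log t$ downward for the first time. By (6.1), $\rho\ge B\log t$ throughout such an interval. In it, $\ell_t$ falls from above $1+(B_2-1)/t$ to below $1+(B_1+1)/t$.

Use the constant setting, with a large radius. By (3.5), some $v_*\in K$ between these two bounds has $g(v_*)\ge\kappa/\tau$. At a step where $\ell_t$ falls below $v_*$, both $\bar p(t)$ and $\bar p(t+1)$ are bounded by a fixed constant, and (2.3) holds at times $t-1$ and $t$. This contradicts Lemma 7.

Thus $p$ is polynomially bounded and its high and low coordinates are negligible. By Theorem 3 it is tame. Since the tie is active, $S\ge t^{-A'}$ infinitely often for some $A'$. So $\rho$ and $p/S$ are tame. ∎

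*Proof of Theorem* 1. We enlarge a set of variables, called known, for which $\log x_j\in\mathscr E$ and $\log w_i\in\mathscr E$, where $i$ is the row of $j$. Initially it is empty.

Let $p_a(t)=e_ax(t)^a$ range over the monomials containing an unknown variable. Discard the known variables, and declare an unknown variable free if its row contains a known one. By (1.1),

$$p_a(t+1)=e^{\gamma_a(t)}M_a(p(t)).$$

Here $\gamma_a\in\mathscr E$ collects the coefficient, the known variables, and the weights of the rows of the free variables.

By Lemma 11, $\log S\in\mathscr E$ and some $p_a/S$ has a positive limit. Let $j$ be an unknown variable in this monomial. Then $N_j/S$ is tame with positive limit, so $\log N_j\in\mathscr E$. If $j$ is not free, the same argument applies to the weight of its row. As $x_j(t+1)=N_j(t)/w_i(t)$, the variable $j$ becomes known. By induction all $\log x_j$ lie in $\mathscr E$.

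If the exponential polynomial in $\log x_j$ is nonzero, it tends to $-\infty$ and $x_j(t)$ is summable. Otherwise $x_j(t)=e^{f(t)}+O(t^{-2})$, with $e^f$ bounded and eventually monotone. In either case $x_j$ has finite variation.

Finally, $w_i(t)\,x_j(t+1)=x_j(t)\,\partial P/\partial x_j$. This gives equality at the limit when $x_j>0$ there. If $\partial P/\partial x_j>w_i$ at the limit, then $x_j(t)$ would eventually grow geometrically, which is impossible. ∎

## 7. Examples.

The likelihood of finitely many observed sequences under a hidden Markov model with finite state space and finite alphabet is a polynomial with positive coefficients. The Baum–Welch update is its transformation $T$ [4]. A parameter which does not occur in the likelihood may be deleted, since the first update sets it to zero if its row is updated at all. We therefore have the following.

**COROLLARY 12.** *For a hidden Markov model with finitely many states and symbols, any finite data, and any positive initial parameters, the Baum–Welch iterates converge to a Karush–Kuhn–Tucker point of the likelihood. This includes the transition and emission probabilities of states whose expected number of visits tends to zero.*

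The same holds for the EM algorithm in latent class models and in finite Bayesian networks with hidden variables. The limit need not be a local maximum, since every interior critical point is fixed by $T$.

To see why rows of vanishing weight need more than the convergence of the other rows, let $P_0,A,B$ be polynomials in $x$ with positive coefficients. Add two rows $(z_0,z_1)$ and $(y_1,y_2)$, and put

$$P=z_0P_0(x)+z_1^2\,\big(y_1A(x)+y_2B(x)\big).$$

If $z_1(0)$ is small, then $z_1(t+1)\le Cz_1(t)^2$. So the weight of the row $y$ tends to zero doubly exponentially, and the exponential terms in $\mathscr E$ cannot be omitted. On the other hand,

$$\log\frac{y_1(t)}{y_2(t)}=\log\frac{y_1(0)}{y_2(0)}+\sum_{k<t}\log\frac{A(x(k))}{B(x(k))}.$$

When $A=B$ at the limit of $x(t)$, neither the convergence nor the finite length of $x(t)$ prevents these sums from oscillating. Theorem 1 shows that they have a limit in $[-\infty,\infty]$ for every choice of $P_0$, $A$ and $B$.
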